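# Soft Web Aggregation Is Within a Logarithmic Factor of the Best Low-Rank Model for Personalized PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregation replaces a web of $n$ pages by a smaller web whose $r$ nodes are groups of pages. We compare it with unrestricted linear model reduction, measuring the worst 1-norm error in PageRank over all personalization vectors. Pages may belong fractionally to several groups. For every link matrix and every $r<n$, we show that one choice of $r$ groups comes within a factor $O(\log(r+1))$ of the best rank-$r$ approximation, for all teleportation probabilities at once. The reduced link matrix is stochastic and depends on the teleportation probability. A fixed one attains the square root of the error bound. No reversibility, spectral gap or weak coupling is assumed. Up to the same factor, the optimal error is determined by how long a surfer can be held in each of $r+1$ disjoint sets of pages. An example shows that a factor of order $\log r/\log\log r$ is unavoidable.

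## 1 Introduction

PageRank scores a web page by the frequency with which a random surfer visits it. The surfer follows links and, with probability $m$ at each step, restarts from a distribution called the personalization vector [1, 2]. When scores are needed for many such vectors, or when $m$ is small and the power method is slow, it is natural to work with a smaller web.

Ishii, Tempo and Bai [3] obtain one by aggregation. They divide the pages into $r$ groups, compute one value per group, and share that value among the members. Their error is $O(\delta/m)$ when each page of a nontrivial group sends at most a fraction $\delta$ of its links outside. Pages that violate this condition become groups of their own. The authors observe that accuracy must therefore be traded against $r$, but they do not quantify the tradeoff. They also stress that their reduced link matrix is stochastic, since their distributed algorithm depends on this.

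Two questions arise. How accurate can $r$ groups be on a given web? And how much is lost by requiring the reduced model to be a web again, rather than an arbitrary linear system of order $r$?

The classical theory of aggregation assumes weakly coupled groups [4, 5]. Recent work bounds the error of a given reduction [6], treats reversible chains [7], or assumes a separation of time scales [8]. For general matrices, the price of nonnegativity is unbounded: there is a $4\times4$ stochastic matrix of rank 3 and nonnegative rank 4 [9].

We answer both questions, up to a logarithm of $r$, for every finite Markov chain. Let $a_r(m)$ be the least worst-case 1-norm error of a linear map of rank at most $r$ from personalization vectors to PageRank vectors. The results are as follows.

1. There are $r$ groups with fractional membership, chosen independently of $m$, whose error is $O(\log(r+1))\,a_r(m)$ for all $m$. The reduced link matrix is given by an explicit formula in $m$. If it must be independent of $m$, we obtain the square root of this bound (Theorem 2).
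2. Let $\tau_r$ be the largest number such that each of $r+1$ disjoint sets contains a page with mean exit time at least $\tau_r$. Then $a_r(m)$ equals $\min\{1,m\tau_r\}$ up to a factor $O(\log(r+1))$ (Theorem 2).
3. On some webs with at most two links per page, every aggregation loses a factor $\Omega(\log r/\log\log r)$ at a suitable $m$ (Theorem 3).

The main step is a structural result (Theorem 1). On the time scale $O(\tau_r\log(r+1))$, every personalized PageRank vector dominates, entry by entry, a fixed fraction of a mixture of the same $r$ distributions.

Our constants are absolute but large, so the bounds are informative for small $m$ and not for the customary value $0.15$. The groups are constructed centrally.

Section 2 recalls the PageRank problem, and Section 3 formulates the approximation problem. Section 4 presents the aggregated model and its error bounds, which Section 5 relates to earlier work. The groups are constructed in Section 6. Section 7 gives the worst-case example, and Section 8 concludes.

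*Notation:* Measures are nonnegative row vectors and functions are column vectors. We write $|\mu|$ for the 1-norm of a row vector and $\mu(F)$ for its sum over $F$. Row $u$ of a matrix $X$ is $X(u)$, its sum over $F$ is $X(u,F)$, and $\|X\|:=\max_u|X(u)|$. Inequalities, the minimum $\wedge$ and the positive part $(\cdot)_+$ are entrywise. The matrix $X\wedge\nu$ has rows $X(u)\wedge\nu$. A possibly rectangular matrix is *stochastic* if its rows are probability vectors, so our matrices are transposes of those in [3]. The letters $C,C_0,C_1,\dots$ denote absolute constants.

## 2 The PageRank problem

Let $\mathcal V=\{1,\dots,n\}$ be the set of pages. The link matrix $P$ is any $n\times n$ stochastic matrix. For $m\in(0,1)$ and a probability vector $v$, the PageRank vector solves $x=(1-m)xP+mv$. Thus
$$x=v\,\Pi_m(P),\qquad \Pi_m(P):=m[I-(1-m)P]^{-1}.$$
In terms of the mean number $t=(1-m)/m$ of links followed between restarts,
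$$\Pi_m(P)=K_t:=[I+t(I-P)]^{-1}.$$

For $U\subseteq\mathcal V$, let $P_U$ be the principal submatrix of $P$ on $U$. Let $K^U_t:=[I+t(I-P_U)]^{-1}$, extended by zeros outside $U\times U$. This matrix describes a surfer who is discarded on leaving $U$. It is nonnegative with row sums at most 1.

For fixed $U$ these matrices commute and satisfy the resolvent identity
$$K^U_t=\theta K^U_s+(1-\theta)K^U_sK^U_t,\qquad \theta=s/t\in(0,1].\tag{1}$$
In particular, for every stochastic $P$,
$$\|K_t-K_s\|\le 2(1-s/t).\tag{2}$$

## 3 Problem formulation

### 3.1 Web aggregation

Fix $1\le r<n$. An *aggregation of order $r$* is a pair of stochastic matrices $V\in\mathbb R^{n\times r}$ and $W\in\mathbb R^{r\times n}$. The row $V(u)$ lists the shares of page $u$ in the groups. The row $W(i)$ says how group $i$ distributes its value among the pages.

Given a stochastic link matrix $\Phi\in\mathbb R^{r\times r}$ for the groups, PageRank is approximated in three steps.

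**Algorithm 1.**

1. Form the reduced personalization vector $vV$.
2. Compute the aggregated PageRank $\xi$ as the limit of $\xi(k+1)=(1-m)\xi(k)\Phi+m\,vV$.
3. Return $\xi W$.

The largest 1-norm error over all $v$ is $\|\Pi_m(P)-V\Pi_m(\Phi)W\|$. The reduced recursion of [3] is the case in which $V$ encodes a partition, $W$ is uniform on each group, and $\Phi=WPV$.

Our benchmark is
$$a_r(m):=\min_{\operatorname{rank}Y\le r}\|\Pi_m(P)-Y\|.$$
Here $Y$ may have entries of either sign and may be chosen anew for each $m$. No linear model of order $r$ has smaller error.

### 3.2 Traps

For nonempty $S\subseteq\mathcal V$, the mean exit time from $u\in S$ is $h_S(u):=\sum_{k\ge0}(P_S^k\mathbf 1)(u)$. The *depth* of $S$ is
$$d(S):=\max_{u\in S}h_S(u)\in[1,\infty].$$
Depth is monotone under inclusion. We call $S$ a *$\sigma$-trap* if $d(S)>\sigma$, and we set
$$\tau_r:=\max\Big\{\min_i d(S_i):\ S_0,\dots,S_r\text{ disjoint and nonempty}\Big\}.$$
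There are at most $r$ disjoint $\tau_r$-traps.

A group whose pages send at most a fraction $\delta$ of their links outside has depth at least $1/\delta$. Thus $1/d(S)$ is a relaxed form of the node parameter of [3].

**Lemma 1.**

(i) If $S=\{h>0\}$ is nonempty and $h-Ph\le1/\lambda$ on $S$, then $d(S)\ge\lambda\max h$.

(ii) For every nonempty $S$ there is $f\ge0$, vanishing outside $S$, with $\max f=1$ and $Pf\ge f-1/d(S)$.

(iii) If $f$ vanishes outside $U$ and $Pf\ge f-1/\lambda$, then $K_t^Uf\ge f-t/\lambda$.

*Proof:* (i) On $S$ we have $h\le1/\lambda+P_Sh$. If $d(S)<\infty$, then $P_S^k\to0$, and iteration gives $h\le h_S/\lambda$.

(ii) If $d(S)<\infty$, take $f=h_S/d(S)$. Otherwise $S$ contains a nonempty set that the surfer cannot leave, and we take its indicator.

(iii) Apply $K_t^U$ to the inequality $[I+t(I-P_U)]f\le f+t/\lambda$ on $U$. ∎

## 4 Aggregation-based PageRank computation

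### 4.1 Definition of the aggregated web

The groups come from the following theorem, which is proved in Section 6. Throughout, $c:=10^{-8}$.

**Theorem 1.** There is an absolute constant $C_0\ge2$ with the following property. Let $P$ be stochastic, let $1\le r<n$, and suppose that $\tau_r<\infty$. Put $T:=C_0\tau_r\log(r+1)$. Then there are stochastic matrices $V_0\in\mathbb R^{n\times r}$ and $W_0\in\mathbb R^{r\times n}$ such that
$$K_T\ge c\,V_0W_0.$$

The entrywise form of this inequality matters. An approximation in norm could alter rare transitions, and these govern PageRank as $m\to0$.

Following Nummelin's splitting technique [10], write $K_T=cV_0W_0+(1-c)P_0$, where $P_0$ is stochastic. For $\theta\in[0,1)$, let $\gamma:=(1-\theta)(1-c)$ and define the stochastic matrices
$$G_\theta:=(1-\gamma)(I-\gamma P_0)^{-1},\qquad \Psi_\theta:=W_0G_\theta V_0,\qquad \Phi_\theta:=I-\frac cT(I-\Psi_\theta).$$
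Our aggregation is
$$V:=G_0V_0,\qquad W:=W_0G_0.\tag{3}$$

**Proposition 1.** Let $t>T$, $\theta=T/t$ and $\hat m:=\theta/(1-\gamma)$. Then
$$\theta I+(1-\theta)K_t=\hat m\,G_\theta+(1-\hat m)\,G_\theta V_0\,\Pi_{\hat m}(\Psi_\theta)\,W_0G_\theta.\tag{4}$$

*Proof:* By (1), the left side is $\theta[I-(1-\theta)K_T]^{-1}$. Since $1-\gamma=\theta+(1-\theta)c$,
$$I-(1-\theta)K_T=(1-\gamma)\big[G_\theta^{-1}-(1-\hat m)V_0W_0\big].$$
Hence the left side equals $\hat m\sum_{k\ge0}(1-\hat m)^k(G_\theta V_0W_0)^kG_\theta$. Separating the term $k=0$ gives (4). ∎

### 4.2 Approximation error

We now state the main result.

**Theorem 2.** For every stochastic $P$ and every $1\le r<n$, there is an aggregation $(V,W)$ of order $r$ with the following properties.

(i) For each $m\in(0,1)$ there is a stochastic matrix $\Phi(m)$ such that
$$\frac{\min\{1,m\tau_r\}}{16}\le a_r(m)\le\|\Pi_m(P)-V\Pi_m(\Phi(m))W\|\le C\min\{1,m\tau_r\log(r+1)\}.$$
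In particular, the error of Algorithm 1 is at most $32C\log(r+1)\,a_r(m)$.

(ii) There is one stochastic matrix $\Phi$ such that, for all $m\in(0,1)$,
$$\|\Pi_m(P)-V\Pi_m(\Phi)W\|\le C\sqrt{\min\{1,m\tau_r\log(r+1)\}}.$$

*Proof:* Let $t=(1-m)/m$.

*Lower bound.* Take disjoint sets $S_0,\dots,S_r$ of depth at least $\tau_r$. Let $f_i$ be the functions of Lemma 1(ii), with $f_i(u_i)=1$. Put $s=\min\{t,\tau_r/4\}$. Lemma 1(iii) gives $(K_sf_i)(u_i)\ge3/4$, and we also have $\sum_iK_sf_i\le1$.

For $b\in\mathbb R^{r+1}$, define
$$f=\sum_ib_if_i,\qquad h=K_sf,\qquad y=[I+t(I-P)]h=\frac tsf-\Big(\frac ts-1\Big)h.$$
If $\operatorname{rank}Y\le r$, we can choose $b$ with $\|b\|_\infty=1$ and $Yy=0$. At an index with $|b_i|=1$ we have $|h(u_i)|\ge3/4-1/4=1/2$. Moreover, $\|y\|_\infty\le2t/s$ and $(K_t-Y)y=h$. Therefore
$$\|K_t-Y\|\ge\frac s{4t}\ge\frac{\min\{1,m\tau_r\}}{16}.$$

*Upper bound in (i).* The middle inequality holds by the definition of $a_r(m)$. The error of any aggregation is at most 2, which settles the case $\tau_r=\infty$. Otherwise use (3). If $t\le T$, then $mT\ge1/2$, and the bound 2 again suffices for both (i) and (ii).

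Let $t>T$. Put $\theta=T/t\le2mT$ and $\Phi(m):=\Phi_\theta$, and note that $\hat m\le\theta/c$. Since $(1-\hat m)/\hat m=c(t-T)/T$,
$$\Pi_{\hat m}(\Psi_\theta)=[I+(t-T)(I-\Phi_\theta)]^{-1}.$$
By (2), this is within $2\theta$ of $\Pi_m(\Phi_\theta)$.

The matrices $G_\theta$ and $G_0$ are PageRank matrices of $P_0$ whose time scales have ratio $1-\hat m$. So (2) also gives $\|G_\theta-G_0\|\le2\hat m$.

Finally, the left side of (4) is within $2\theta$ of $K_t$, and the right side is within $2\hat m$ of $G_\theta V_0\Pi_{\hat m}(\Psi_\theta)W_0G_\theta$. Altogether,
$$\|K_t-V\Pi_m(\Phi_\theta)W\|\le4\theta+6\hat m\le10\theta/c.\tag{5}$$

*Part (ii).* Take $\Phi=\Phi_0$. The matrices $\Psi_\theta$ and $\Psi_0$ are mixtures of the same stochastic matrices $W_0P_0^jV_0$, $j\ge0$. The mixing laws are geometric with ratios $\gamma$ and $\gamma_0=1-c$. Their relative entropy is
$$\frac1{1-\gamma}\Big[\gamma\log\frac\gamma{\gamma_0}+(1-\gamma)\log\frac{1-\gamma}{1-\gamma_0}\Big]\le\frac{(\gamma-\gamma_0)^2}{(1-\gamma)\gamma_0(1-\gamma_0)}\le\frac{\theta\hat m}c.$$
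Pinsker's inequality for $k$ independent draws gives $\|\Psi_\theta^k-\Psi_0^k\|\le\sqrt{2k\theta\hat m/c}$. Averaging over a geometric $k$ of mean at most $1/\hat m$ yields
$$\|\Pi_{\hat m}(\Psi_\theta)-\Pi_{\hat m}(\Psi_0)\|\le\sqrt{2\theta/c}.$$
As before, $\Pi_{\hat m}(\Psi_0)$ is within $2\theta$ of $\Pi_m(\Phi_0)$. Combining these estimates with (5) gives an error $O(\sqrt\theta)$. ∎

One consequence is that compressibility at a single teleportation probability controls all smaller ones. Suppose that some rank-$r$ matrix has error $a<1/16$ at $m_0$. Then $\tau_r\le16a/m_0$, so the aggregation has error $O(a\log(r+1)\,m/m_0)$ for every $m$.

### 4.3 Examples

Consider a directed cycle on $n$ pages. Every proper group contains a page whose only link leaves it, so there are no weakly coupled groups. Nevertheless $\tau_r=\lfloor n/(r+1)\rfloor$. Theorem 2 places the optimal error at $\min\{1,mn/r\}$, up to the logarithmic factor.

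Fractional membership cannot be avoided. Let page 1 link to pages 2 and 3, each of which links only to itself. Then $\tau_2=1$, so two groups achieve error $O(m)$. A partition into two groups gives two pages the same output. Any two rows of $\Pi_m(P)$ are at distance at least 1, so its error is at least $1/2$.

## 5 Discussion on aggregation-based methods

The works [3, 4, 5] start from weakly coupled groups and derive a reduced model. Theorem 2 is a converse: whenever any accurate linear model of order $r$ exists, so does a comparably accurate web of $r$ groups. These groups are weakly coupled, since each diagonal entry of $\Phi_\theta$ is at least $1-c/T$. An earlier converse, which starts from a subdominant eigenvalue near 1, is due to Hartfiel and Meyer [11].

Among recent results, the closest are those of Fornace and Lindsey [7] and Kitaev [8]. The former compress reversible chains without a gap assumption. Their a priori bound for a stochastic reduced model is in the nuclear norm, and multiplies a Nyström approximation error by a factor linear in $r$. It concerns transition matrices at fixed times, so neither result contains the other. Kitaev gives a dimension-free approximate factorization of almost idempotent quantum channels. Almost idempotence expresses a separation of time scales, which we do not assume. Models with fractional membership appear in [12] as a hypothesis for statistical estimation.

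For $r=1$, Theorem 1 is essentially contained in the equivalences between forgetting and hitting times of Aldous, Lovász and Winkler [13]. For general $r$, it is a quantitative form of the existence of small sets [14]. The alternative between $r+1$ disjoint traps and a model of order $r$ is analogous to the higher-order Cheeger inequalities for reversible chains [15].

Several tools below are borrowed. The greedy selection in Lemma 2 is in the spirit of Feinstein's coding argument [16]. Lemma 3 uses the entropy method for random walks, as in [17]. Lemma 4 uses the two-step argument familiar from small sets. Lemma 5 is a soft-covering argument in the sense of Wyner [18]. Section 7 combines the $4\times4$ example in [9] with the information-theoretic approach to nonnegative rank [18, 19].

## 6 Randomized construction of the groups

In this section we prove Theorem 1. Fix $\epsilon:=1/100$ and $\tau:=\tau_r$.

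A positive function $g$ is *$T$-excessive* if $Pg\le(1+1/T)g$. For such $g$ we have $[I+t(I-P_U)]g\ge(1-t/T)g$ on $U$. Hence
$$K_t^Ug\le2g\qquad\text{for }t\le T/2.\tag{6}$$

We shall prove the following dual statement.

**Proposition 2.** If $C_0$ is sufficiently large and $T=C_0\tau\log(r+1)$, there are at most $r$ probability vectors $\omega_i$ such that every $T$-excessive $g$ satisfies
$$\min_i\omega_ig\le c^{-1}\min_ug(u).$$

*Proof of Theorem 1:* For $f>0$, the function $g=K_Tf$ is $T$-excessive, because $g+T(g-Pg)=f$. Fix a page $u$. By Proposition 2 and continuity,
$$\min_i\,\big(c\,\omega_iK_T-K_T(u)\big)f\le0\qquad\text{for all }f\ge0.$$
The minimax theorem gives a probability vector $V_0(u)$ with $c\sum_iV_0(u,i)\,\omega_iK_T\le K_T(u)$. Let $W_0$ have rows $\omega_iK_T$, with repetitions if there are fewer than $r$. ∎

We prepare the proof of Proposition 2 with four lemmas.

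### 6.1 A dominating measure

**Lemma 2.** Suppose that $U$ contains at most $p$ disjoint $\sigma$-traps, where $p\ge0$ is real, and let $s\ge16\sigma/\epsilon$. Then there is a measure $\nu$ with
$$|\nu|\le64p/\epsilon^3,\qquad\|K_s^U-K_s^U\wedge\nu\|\le\epsilon.$$

*Proof:* Write $K=K_s^U$. For as long as possible, choose pages $u_1,u_2,\dots$ such that
$$F_k:=\Big\{w:\ K(u_k,w)>\frac2\epsilon\sum_{j<k}K(u_j,w)\Big\}$$
satisfies $K(u_k,F_k)>\epsilon$. No page is chosen twice, so the process stops after some number $q$ of steps. Then $\nu:=(2/\epsilon)\sum_{j\le q}K(u_j)$ has the second property. It remains to show that $q\le32p/\epsilon^2$.

The sets $F_k':=F_k\setminus\bigcup_{j>k}F_j$ are disjoint. Put $f_k:=K\mathbf 1_{F'_k}$, so that $\sum_kf_k\le1$. The definition of $F_j$ gives $\sum_{k<j}K(u_k,F_j)\le\epsilon/2$. Hence
$$\sum_kf_k(u_k)\ge q\epsilon/2.$$

Let $J$ contain each index independently with probability $\epsilon/4$. For $k\in J$, put $h_k:=f_k-\sum_{j\in J\setminus\{k\}}f_j$. The sets $\{h_k>0\}$ are disjoint subsets of $U$.

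Each $h_k$ has the form $Kx$ with $\|x\|_\infty\le1$. Therefore $h_k\le1$, and $h_k-Ph_k=(x-h_k)/s\le2/s$ on $U$. By Lemma 1(i), at most $p$ of these functions have maximum above $\epsilon/8$. Thus
$$\sum_{k\in J}h_k(u_k)\le p+|J|\epsilon/8.$$
Taking expectations gives
$$\frac\epsilon4\Big(\frac{q\epsilon}2-\frac{q\epsilon}4\Big)\le p+\frac{q\epsilon^2}{32},$$
which is the required bound. ∎

### 6.2 Coherent and anchored sets

We use an approximate and an exact notion of pages having a common future.

A set $S$ is *$T$-coherent* if there is a probability vector $M$, called its *reference*, with the following property. For each $y\in S$ there is a measure $\mu_y\le M$ such that $|\mu_y|\ge1-5\epsilon$ and $\mu_yg\le4g(y)$ for all $T$-excessive $g$.

A set $S$ is *$T$-anchored* if there is a probability vector $\omega$, called its *anchor*, such that $\omega g\le1024\,g(y)$ for all $y\in S$ and all $T$-excessive $g$.

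Both properties persist when $T$ increases.

**Lemma 3.** Fix $U$ and write $K_s,K_t$ for $K_s^U,K_t^U$. Suppose that $Q:=K_s\wedge\nu$ satisfies $\|K_s-Q\|\le\epsilon$, and that $t\ge8\epsilon^{-4}s\log(e+|\nu|)$. Put $R:=K_tQ$ and
$$S_z:=\{y\in U:\ |R(y)\wedge R(z)|\ge1-5\epsilon\},\qquad\Delta(z):=\sum_yK_s(z,y)\,|R(y)-R(z)|^2.$$

(i) Each nonempty $S_z$ is $2t$-coherent, with a reference supported in $U$.

(ii) $K_t\Delta\le\epsilon^4$.

(iii) If $d(U)\ge4t/\epsilon$, then some $S_z$ has depth at least $\epsilon s$.

*Proof:* (i) Take $M=R(z)/|R(z)|$ and $\mu_y=R(y)\wedge R(z)$. Since $R\le K_tK_s$, two applications of (6) give $\mu_yg\le4g(y)$.

(ii) For measures $\mu\le\nu$ of mass at most 1, define
$$\mathcal H(\mu):=\sum_w\mu(w)\log\frac{\nu(w)}{\mu(w)}.$$
This is nonnegative, and Jensen's inequality gives $\mathcal H(\mu)\le|\mu|\log(|\nu|/|\mu|)\le\log(e+|\nu|)$.

If $\mu=\sum_jb_j\mu_j$ is a convex combination of such measures, then
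$$\mathcal H(\mu)-\sum_jb_j\mathcal H(\mu_j)=\sum_jb_j\sum_w\Big[\mu_j\log\frac{\mu_j}\mu-\mu_j+\mu\Big](w)\ge\frac14\sum_jb_j|\mu_j-\mu|^2.$$
The last step uses $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ and the Cauchy–Schwarz inequality.

Let $\theta=s/t\le\epsilon$. By (1), $R=\theta K_sQ+(1-\theta)K_sR$. So $R(z)$ is a convex combination of $(K_sQ)(z)$, the rows $R(y)$ with weights $(1-\theta)K_s(z,y)$, and the zero measure. With $H(z):=\mathcal H(R(z))$, we obtain
$$\Delta/8\le H-(1-\theta)K_sH.$$
Applying $K_t$ and using (1) gives $K_t\Delta\le8\theta K_sH\le\epsilon^4$.

(iii) Let $f_z(y):=|R(y)\wedge R(z)|$ and $b(z):=(K_sf_z)(z)$. Since $f_z(y)\ge|R(y)|-|R(y)-R(z)|$, we have $b\ge K_sR\mathbf 1-\sqrt\Delta$.

Take the function $f$ of Lemma 1(ii) for $U$, with $f(u)=1$. Part (ii) and Lemma 1(iii) give
$$(K_tb)(u)\ge(K_tK_sK_tK_sf)(u)-\epsilon-\epsilon^2\ge1-3\epsilon.$$
Hence $b(z)\ge1-3\epsilon$ for some $z$.

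Fix this $z$ and put $h=K_sf_z$. On $U$ we have $h-Ph=(f_z-h)/s\le1/s$. By Lemma 1(i), the set $\{h>1-4\epsilon\}$ has depth at least $\epsilon s$.

The map $\mu\mapsto|\mu\wedge R(z)|$ is increasing and concave, and $R\ge(1-\theta)K_sR$. Therefore $f_z\ge(1-\theta)h$, so this set is contained in $S_z$. ∎

Let $\kappa(N):=C_1\log(N+2)$, with $C_1$ sufficiently large. Lemmas 2 and 3, with $s=16\sigma/\epsilon$, give the following statement.

> $(\ast)$ If $U$ contains at most $N$ disjoint $\sigma$-traps and $d(U)\ge\kappa(N)\sigma$, then $U$ contains a $\kappa(N)\sigma$-coherent $\sigma$-trap whose reference is supported in $U$.

**Lemma 4.**

(i) Let $\beta$ be a probability vector supported in a $T$-coherent set. There is a probability vector $\omega$ such that $\omega g\le64\lambda$ whenever $g$ is $T$-excessive and $\beta(\{g\le\lambda\})\ge1/2$.

(ii) If $U$ contains at most $N$ disjoint $\tau$-traps and $d(U)\ge\kappa(N)^2\tau$, then $U$ contains a $\kappa(N)^2\tau$-anchored $\tau$-trap.

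*Proof:* (i) Say that $y$ *misses* $w$ if $\mu_y(w)<M(w)/2$. Each $y$ in the coherent set misses a set of $M$-measure at most $10\epsilon=1/10$.

Let $\mathcal W$ consist of those $w$ for which the pages missing $w$ have $\beta$-measure at most $1/4$. Markov's inequality gives $M(\mathcal W)\ge1/2$. Let $\omega$ be $M$ conditioned on $\mathcal W$.

If $F=\{g\le\lambda\}$ has $\beta(F)\ge1/2$, then for every $w\in\mathcal W$,
$$\sum_{y\in F}\beta(y)\mu_y(w)\ge M(w)/8\ge\omega(w)/16.$$
Hence $\omega g\le16\cdot4\lambda$.

(ii) Write $\kappa=\kappa(N)$. By $(\ast)$ with $\sigma=\kappa\tau$, the set $U$ contains a $\kappa^2\tau$-coherent $\kappa\tau$-trap $S$. By $(\ast)$ with $\sigma=\tau$, the set $S$ contains a $\kappa\tau$-coherent $\tau$-trap $S'$ whose reference $\beta$ is supported in $S$.

For $y\in S'$ and $\kappa^2\tau$-excessive $g$, Markov's inequality gives
$$\beta(\{g\le16g(y)\})\ge1-5\epsilon-1/4\ge1/2.$$
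Part (i), applied to $\beta$ and $S$, now provides an anchor for $S'$. ∎

Repeated use of Lemma 4(ii) already gives Proposition 2 with a squared logarithm. To obtain one logarithm, we use it only for $N=O(\log(r+1))$ and handle the remaining pages by sampling.

### 6.3 Sampling

Let $\rho:=128e^{48}$.

**Lemma 5.** Let $K\ge0$ have row sums at most 1, and let $\Lambda\ge1$. Suppose that the measures $\nu,\alpha$ and the matrix $B$ satisfy
$$\nu K\le2\nu,\qquad|\nu|\le r,\qquad0\le B\le K\wedge\nu,$$
$$\alpha\le\nu/\Lambda,\qquad|\alpha|\le1,\qquad|(\alpha-\alpha K)_+|\log r\le1.$$
Let $Z$ contain each page $z$ independently with probability $q_z:=\min\{1,\rho\nu(z)\}$, and put
$$\hat\alpha:=\sum_{z\in Z}\frac{\alpha(z)}{q_z}B(z).$$
Then $|\hat\alpha-\alpha B|\le1/2$ with probability at least $1-e^{-\Lambda/40}$.

*Proof:* Let $\phi=\alpha/\nu$, with $0/0=0$, and let $\psi=\log\max\{r\phi,1\}\in[0,\log r]$. Give the pair $(z,w)$ the weight $\alpha(z)K(z,w)$.

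The weighted sum of $\psi(z)-\psi(w)$ is at most $(\alpha-\alpha K)\psi\le1$. When $\alpha(z)>0$, we have $(\psi(w)-\psi(z))_+\le\phi(w)/\phi(z)$, and the weighted sum of this quantity is at most $\nu K\phi\le2$. So the weighted sum of $(\psi(z)-\psi(w))_+$ is at most 3.

Call a pair *steep* if $\psi(z)-\psi(w)>48$. Steep pairs have total weight at most $1/16$. The corresponding entries of $B$ therefore contribute at most $1/8$ to $\mathbb E|\hat\alpha-\alpha B|$.

For the other pairs, $\phi(z)\le e^{48}\max\{\phi(w),1/r\}$. Their contribution to $\hat\alpha(w)$ has variance at most
$$\sum_{\substack{z:\ 0<q_z<1\\(z,w)\text{ not steep}}}\frac{\alpha(z)^2B(z,w)^2}{\rho\nu(z)}\le\frac1{128}\max\Big\{\alpha(w),\frac{\nu(w)}r\Big\}(\alpha B)(w),$$
where we used $B(z,w)\le\nu(w)$. By Cauchy–Schwarz, the standard deviations sum over $w$ to at most $\sqrt{2/128}=1/8$. Hence $\mathbb E|\hat\alpha-\alpha B|\le1/4$.

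We now use Freedman's inequality [20]. If a martingale has increments bounded by $b$ and total conditional variance at most $v$, it exceeds its initial value by $x$ with probability at most $\exp(-x^2/(2v+2bx))$.

Reveal the memberships in $Z$ one at a time. For $0<q_z<1$, changing the membership of $z$ changes $|\hat\alpha-\alpha B|$ by at most $\alpha(z)/q_z\le1/\Lambda$. The corresponding increment of the Doob martingale has conditional variance at most $\alpha(z)^2/q_z\le\alpha(z)/\Lambda$. Taking $b=v=1/\Lambda$ and $x=1/4$ proves the lemma. ∎

### 6.4 Proof of Proposition 2

Set
$$\Lambda=40\log(4r),\qquad N_0=512\rho/\epsilon^3,\qquad N_1=\Lambda N_0,\qquad\sigma_j=\kappa(N_j)^2\tau\quad(j=0,1),$$
$$s=16\sigma_0/\epsilon,\qquad t=\max\{16\sigma_1/\epsilon,\ 8\epsilon^{-4}s\log(e+r)\}.$$
Then $s=O(\tau)$ and $t=O(\tau\log(r+1))$. Choose $C_0$ so that $T\ge\max\{3t/\epsilon,\ 2\kappa(r)\tau\}$.

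*Step 1: Anchored traps.* Take a maximal family of disjoint $T$-anchored $\tau$-traps. Let it have $k$ members, let $U$ be the complement of their union, and put $p=r-k\ge0$. The set $U$ contains at most $p$ disjoint $\tau$-traps.

By maximality and Lemma 4(ii), every $\sigma_j$-trap in $U$ contains more than $N_j$ disjoint $\tau$-traps. So $U$ contains at most $p/N_j$ disjoint $\sigma_j$-traps.

From now on, $K_s$ and $K_t$ stand for $K_s^U$ and $K_t^U$. Lemma 2 gives measures $\nu_0,\nu_1$ with
$$\|K_s-K_s\wedge\nu_0\|\le\epsilon,\qquad\|K_t-K_t\wedge\nu_1\|\le\epsilon,\qquad|\nu_0|\le\frac p{8\rho},\qquad|\nu_1|\le\frac p{8\rho\Lambda}.$$
Let $Q,R,S_z,\Delta$ be as in Lemma 3 for $\nu_0$. Define
$$B(z,w):=Q(z,w)\mathbf 1_{S_z}(w),\qquad\nu:=(\nu_0+\Lambda\nu_1K_t)\sum_{j\ge0}(K_s/2)^j.$$
Then $\nu K_s\le2\nu$, $|\nu|\le p/(2\rho)$, and $B\le K_s\wedge\nu$.

*Step 2: Choice of the vectors.* Take a maximal family of disjoint $T$-coherent $\tau$-traps in $U$. It has at most $r$ members. Let $M_i$ be their references, and put
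$$\alpha_i:=M_i(K_t\wedge\nu_1)K_t.$$
We have $|\alpha_i|\le1$ and $\alpha_i\le\nu_1K_t\le\nu/\Lambda$. By (1), $|(\alpha_i-\alpha_iK_s)_+|\le s/t$. So Lemma 5 applies to each $\alpha_i$ with $K=K_s$.

Use the same random set $Z$ for all $i$. The probability that the conclusion of Lemma 5 fails for some $i$ is at most $re^{-\Lambda/40}=1/4$. Since $\mathbb E|Z|\le p/2$, the probability that $|Z|>p$ is at most $1/2$. We can therefore fix $Z$ with
$$|Z|\le p,\qquad|\hat\alpha_i-\alpha_iB|\le1/2\quad\text{for all }i.\tag{7}$$

For $z\in Z$ with $B(z)\neq0$, the vector $B(z)/|B(z)|$ is supported in the $T$-coherent set $S_z$. Let $\omega_z$ be the vector that Lemma 4(i) assigns to it. Our family consists of these vectors and the $k$ anchors from Step 1. It has at most $p+k=r$ members.

*Step 3: Verification.* Let $g$ be $T$-excessive with $\min g=1$. If $g<80000$ at some page outside $U$, then one of the anchors satisfies $\omega g\le1024\cdot80000<c^{-1}$. We may thus assume that $\{g<80000\}\subseteq U$.

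The functions $f_\lambda:=(1-g/\lambda)_+$ satisfy $Pf_\lambda\ge f_\lambda-1/T$. For $\lambda\le80000$ they vanish outside $U$.

By Lemma 1(i), the set $\{g<2\}$ has depth at least $T/2$. By $(\ast)$ it contains a $T$-coherent $\tau$-trap, so it meets a member of the maximal family of Step 2. Let $M_i$ be the reference of that member, and let $y$ be a page of it with $g(y)<2$. Then
$$M_if_{800}\ge|\mu_y|-\frac{\mu_yg}{800}\ge1-6\epsilon.$$
Put $F=\{g<800\}$. Lemma 1(iii) gives
$$(\alpha_iK_s)(F)\ge M_iK_tK_tK_sf_{800}-\epsilon\ge1-7\epsilon-3t/T\ge1-8\epsilon.$$

We next replace $K_s$ by $B$. For $w\in F$,
$$|R(w)|\ge(K_tK_sf_{80000})(w)-\epsilon\ge1-3\epsilon.$$
If also $w\notin S_z$, then $|R(w)-R(z)|>2\epsilon$. By Lemma 3(ii), such pairs have total weight
$$\sum_z\alpha_i(z)K_s(z,F\setminus S_z)\le\frac{\alpha_i\Delta}{4\epsilon^2}\le\epsilon.$$
Passing from $K_s$ to $Q$ loses at most another $\epsilon$. Hence $(\alpha_iB)(F)\ge0.9$, and consequently $(\alpha_iB)(F^c)\le0.1$.

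By (7), $\hat\alpha_i(F)>\hat\alpha_i(F^c)$. So some $z\in Z$ has $B(z,F)>B(z,F^c)$. Lemma 4(i) gives $\omega_zg\le64\cdot800<c^{-1}$. ∎

## 7 Worst-case example

We now show that the factor $\log(r+1)$ in Theorem 2 is optimal up to $\log\log r$.

**Theorem 3.** For every sufficiently large $r$, there are a web with at most two outgoing links per page and a value $m\in(0,1)$ such that
$$a_r(m)\le C\,\frac{\log\log r}{\log r},$$
while $\|\Pi_m(P)-XX'\|>1/4$ for all nonnegative $X\in\mathbb R^{n\times r}$ and $X'\in\mathbb R^{r\times n}$.

We need an inequality between entropy $H$ and mutual information $I$, both measured in bits.

**Lemma 6.** For $L\ge2$ there is $\lambda$ with $1\le\lambda\le C\log L$ such that the following holds. If $a,b$ are random variables in $\mathbb Z_4$ with $b-a\in\{0,1\}$, then
$$H(a,b)\le1+1/L+\lambda I(a;b).$$

*Proof:* Let $q$ be the probability that independent copies of $a$ and $b$ violate the constraint. Then $I(a;b)\ge-\log_2(1-q)\ge q$.

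Let $\alpha_1\ge\dots\ge\alpha_4$ and $\beta_1\ge\dots\ge\beta_4$ be the probabilities of the values of $a$ and $b$. The likeliest value of either variable excludes two values of the other. So $\alpha_3,\alpha_4,\beta_3,\beta_4\le4q$. No two values of $a$ are compatible with the same two values of $b$, so $\alpha_2\beta_2\le q$.

With $H_2$ the binary entropy, subadditivity gives
$$H(a,b)\le\sum_{j=2}^4\big[H_2(\alpha_j)+H_2(\beta_j)\big].$$
If $\alpha_2,\beta_2\le1/10$, then $H_2(\alpha_2)+H_2(\beta_2)<1$. Otherwise one of $\alpha_2,\beta_2$ is at most $10q$. In both cases,
$$H(a,b)\le1+O\big(q\log(2/q)\big).$$
Finally, $q\log(2/q)\le q\log(2/x)+x$ for $x\in(0,1]$. Take $x$ to be a small constant multiple of $1/L$. ∎

*Proof of Theorem 3:* The pages are the pairs $(k,x)$ with $0\le k\le L$ and $x\in\mathbb Z_4^L$, together with a sink. For $k<L$, page $(k,x)$ links to $(k+1,x)$ and $(k+1,x+e_{k+1})$, where $e_j$ is the $j$th unit vector. The pages of layer $L$ and the sink link to the sink. Let $m=1/L$.

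*Linear approximation.* Each step applies to one coordinate the average of the identity and the cyclic shift of $\mathbb Z_4$. This $4\times4$ matrix has rank 3. Hence, for $\ell\ge1$,
$$\operatorname{rank}P^\ell\le L\,4^L(3/4)^\ell+1.\tag{8}$$
Also $\|\Pi_m(P)-(1-m)^\ell P^\ell\Pi_m(P)\|\le m\ell$. So $a_r(m)\le\ell/L$ whenever the right side of (8) is at most $r$.

*Nonnegative approximation.* Suppose that $\|\Pi_m(P)-XX'\|\le1/4$. Divide the block of $\Pi_m(P)$ from layer 0 to layer $k$ by $4^L$. The result is $m(1-m)^kJ_k$, where $J_k$ is the uniform distribution on the $4^L2^k$ pairs $(x,y)$ with
$$y-x\in\{0,1\}^k\times\{0\}^{L-k}.$$

The weights $m(1-m)^k$, $0\le k\le L$, sum to more than $1/2$. So for some $k$, the correspondingly rescaled block $Y$ of $XX'$ satisfies $|Y-J|\le1/2$, where $J=J_k$ and $|\cdot|$ sums the absolute values of all entries.

Write $Y=\sum_{i=1}^rY_i$, with $Y_i\ge0$ of rank at most one. Put $Y_i':=Y_i\min\{1,J/Y\}$ entrywise, with value zero where $Y=0$. Then
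$$\sum_i|Y_i'|=1-|(J-Y)_+|,\qquad\sum_i|Y_i-Y_i'|=|(Y-J)_+|.$$
The indices with $|Y_i'|<|Y_i|/2$ contribute at most $|(Y-J)_+|$ to the first sum. The others therefore contribute at least $1/2$. Hence some $i$ has both $|Y_i'|\ge|Y_i|/2$ and $|Y_i'|\ge1/(2r)$.

Let $(\xi,\eta)$ have distribution $Y_i'/|Y_i'|$. This distribution is at most twice the product distribution $Y_i/|Y_i|$, and it is at most $2rJ$. Consequently,
$$I(\xi;\eta)\le1,\qquad H(\xi,\eta)\ge2L+k-\log_2(2r).\tag{9}$$

For $j\le k$, apply Lemma 6 to $(\xi_j,\eta_j)$ conditionally on $(\xi_{<j},\eta_{<j})$. For $j>k$ we have $\xi_j=\eta_j$, so the conditional entropy of the pair equals its conditional mutual information. The chain rule gives
$$H(\xi,\eta)\le k+1+\lambda\sum_jI(\xi_j;\eta_j\mid\xi_{<j},\eta_{<j})\le k+1+\lambda I(\xi;\eta).$$
The last step holds because conditioning reduces entropy. Combining this with (9), we find
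$$r\ge4^L2^{-\lambda-2}\ge4^L/L^{C_2}.$$

*Choice of $L$.* Given a large $r$, let $L\ge2$ be the least integer with $4^L/L^{C_2}>r$. Then every nonnegative approximation has error above $1/4$. By minimality, $r\ge4^{L-1}/L^{C_2}$, so (8) is at most $r$ for some $\ell=O(\log L)$. Since $L\ge\log_4r$, the bound on $a_r(m)$ follows. ∎

## 8 Conclusion

For personalized PageRank on an arbitrary web, aggregation into $r$ groups with fractional membership comes within $O(\log(r+1))$ of the best linear model of the same order. The groups are fixed, and only the reduced link matrix varies with $m$. The tradeoff between accuracy and the number of groups is governed by the depths of disjoint traps.

The worst-case price of keeping the model stochastic lies between $\log r/\log\log r$ and $\log r$, and its exact order remains open. We also leave open the best rate attainable with a reduced link matrix independent of $m$, and the distributed construction of the groups.
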